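# Competitive Learning in Logistic Contextual Slate Bandits Requires Exhaustive Search

Claude

*Autonomous unpublished manuscript*

## Abstract

In a logistic contextual slate bandit, a learner fills each of $N$ slots with one of $K$ items and sees one binary reward for the whole slate. For a known parameter the best slate is found slot by slot, and maximum likelihood estimation is a convex program. We show that learning can nevertheless require a search through all $K^N$ slates.

We first give an algorithm, `Slate-GLM-Refute`, whose regret on every finite-context instance is within a polynomial factor of $R^\star_T+\sqrt T$, where $R_T^\star$ is the minimax regret of that instance. It runs in time $K^N$ times a polynomial, or in polynomial time with an NP oracle. We then construct instances with i.i.d. contexts and two items per slot on which exhaustive optimism has regret $\mathrm{poly}(N)\sqrt{T\log T}$, while efficient learners have linear regret.

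Consequently, the guarantee of our algorithm is attainable in polynomial time if and only if $\mathrm{NP}=\mathrm{RP}$. Under the Strong Exponential Time Hypothesis, it is not attainable in time $K^{(1-\epsilon)N}$. Unlimited preprocessing of the context distribution does not remove the hardness unless factoring is easy.

## 1 Introduction

Slate bandits model decisions assembled from parts, such as the components of a web page or the examples in a prompt. Often only one outcome is observed for the assembled whole. An optimistic logistic bandit algorithm can treat each slate as an arm, but it then examines exponentially many arms per round. Goyal and Sinha (2025) ask whether this cost can be avoided under bandit feedback. They select items slot by slot and prove regret $\tilde O(SdN\sqrt T+S^6d^2N^2\kappa)$, assuming that the items their algorithm selects are diverse. Here $d$ is the item dimension, $S$ bounds the norm of the parameter, and $\kappa$ is the inverse of the smallest possible reward variance.

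The term in $\kappa$ is especially important for slates. If each slot can move the logit by a constant, then $\kappa=e^{\Omega(N)}$. Such a term is unavoidable on the worst instances (Dong et al., 2019). On favorable instances, optimistic algorithms avoid it automatically (Abeille et al., 2021). Worst-case bounds therefore cannot tell us what is lost by giving up exhaustive search.

We study that loss directly: *if a slate problem can be learned with small regret, can it be learned with small regret efficiently?* We answer this for contexts drawn i.i.d. from a known finite distribution. The answer is no, and we determine the running time that is needed.

### 1.1 Our Contributions

1. We propose `Slate-GLM-Refute`. On every instance its regret is at most a polynomial times $R_T^\star+\sqrt T$ (Theorem 3.1). The polynomial involves neither $\kappa$ nor the number of slates, and no diversity assumption is made. The running time is $K^N$ times a polynomial.

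2. We construct instances on which exhaustive optimism has regret $\mathrm{poly}(N)\sqrt{T\log T}$ for *every* parameter in the Euclidean ball (Theorem 4.1). On these instances, polynomial-time learners have linear regret unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4.2). To our knowledge, this is the first superpolynomial gap between statistical and computational complexity for well-specified generalized linear bandits with easy planning.

3. The two results match (Corollary 4.3). A polynomial-time competitive learner exists exactly when $\mathrm{NP}=\mathrm{RP}$, and the factor $K^N$ is optimal under the Strong Exponential Time Hypothesis.

4. We exhibit one fixed sequence of learnable instances on which any small circuit with small regret would factor integers. We also show that it is NP-hard to tell learnable instances from unlearnable ones.

### 1.2 Related Work

Faury et al. (2020, 2022) and Abeille et al. (2021) moved $\kappa$ out of the leading term of logistic bandit regret. Lee et al. (2024) analyze optimism with convex likelihood-ratio confidence sets, which is the form of optimism used in Section 4. Bae and Lee (2026) remove context diversity from the finite-armed theory. These methods optimize a confidence bound over all arms.

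Thompson sampling needs only linear optimization. It is within a polynomial factor of optimal for linear rewards, and for logistic rewards when $\kappa$ is polynomial (Abeille and Lazaric, 2017). For linear rewards and a fixed arm set, Gopalan (2027) attains the minimax rate with one linear optimization per round. Dani et al. (2008) showed that the optimistic step can be NP-hard, which rules out one algorithm but not its competitors.

Hardness for all algorithms is known in other models. Kane et al. (2022) reduce Unique-SAT to reinforcement learning with linear optimal value functions. Brukhim et al. (2025) build a special reward class that is easy to fit but NP-hard to learn from bandit feedback. Kosoy and Pathak (2026) separate planning from learning in robust bandits. In our result the reward model and parameter set are the standard ones, so the hardness must be placed in the contexts. The construction uses containment in a polytope given by its vertices, a source of hardness that goes back to Freund and Orlin (1985).

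Our exploration game is a variant of the constrained decision-estimation coefficient (Foster et al., 2021, 2023), and Lemma B.1 follows their change-of-measure argument. The sampling weights are the inverse-gap weights of Abe and Long (1999). Solving large games with an NP oracle follows Fortnow et al. (2008). Our addition is to pick reference parameters by the ellipsoid method, so that every remaining subproblem is convex once a slate is fixed.

## 2 Preliminaries

**Notations.** We write $[N]=\{1,\dots,N\}$, $\mu(a)=1/(1+e^{-a})$ and $D=Nd$. Unmarked norms are Euclidean. We write $\mathrm{kl}(a,b)$ for the Kullback–Leibler divergence from $\mathrm{Bernoulli}(\mu(a))$ to $\mathrm{Bernoulli}(\mu(b))$.

### 2.1 Slate Bandits

An *instance* consists of an integer $S\ge1$ and a list of $M$ contexts, possibly with repetitions. Context $c$ specifies item sets $\mathcal X^1_c,\dots,\mathcal X_c^N\subset\mathbb R^d$. Each has at most $K$ items, of norm at most $1/\sqrt N$. The slates of context $c$ form the set $\mathcal X_c=\mathcal X_c^1\times\dots\times\mathcal X_c^N\subset\mathbb R^D$. The *size* $\ell$ of an instance is its bit length, with $S$ in unary.

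The learner knows the instance and the horizon $T\ge3$. In round $t$ it sees a uniformly random context $c_t$ and plays a slate $x_t\in\mathcal X_{c_t}$. This is the finite-context setting of Goyal and Sinha (2025, Section 5), in which one context determines all slots.

**Logistic rewards.** The reward $y_t$ is Bernoulli with mean $\mu(x_t^\top\theta^\star)$, for an unknown $\theta^\star\in\Theta=\{\theta:\|\theta\|\le S\}$. We define
$$
\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\Big[\max_{x\in\mathcal X_{c_t}}\mu(x^\top\theta^\star)-\mu(x_t^\top\theta^\star)\Big],
\qquad
R_T^\star=\inf_{\text{learners}}\ \sup_{\theta^\star\in\Theta}\mathrm{Regret}(T).
$$
The infimum places no limit on computation. The quantity $R_T^\star$ depends on the instance and is nondecreasing in $T$.

**Definition 2.1.** A learner is *competitive* if there are constants $C,\epsilon>0$ such that, for all instances, horizons and $\theta^\star\in\Theta$,
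$$\mathrm{Regret}(T)\le(\ell\log T)^C\,(R_T^\star+T^{1-\epsilon}).$$

Learners may be randomized. Running time means worst-case total time over the $T$ rounds, and polynomial time means $\mathrm{poly}(\ell,T)$. Real numbers are handled to polynomially many bits.

**Assumption 2.1 (randomized SETH).** For every $\epsilon>0$ there is a $k$ such that no bounded-error randomized algorithm solves $k$-SAT on $N$ variables in time $2^{(1-\epsilon)N}$.

**Remarks on Assumption 2.1.** We use it only to identify the exponent in $K^N$. Definition 2.1 is deliberately generous: it allows any polynomial overhead and any sublinear power of $T$. This makes the lower bounds stronger.

## 3 `Slate-GLM-Refute`

The algorithm holds a reference parameter $\bar\theta$ and acts nearly greedily for it. It explores just enough to detect parameters under which it could do substantially better. When the data refute $\bar\theta$, a cutting plane produces the next reference.

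Fix $\bar\theta\in\Theta$, and let $\mathcal A=\{(c,x):x\in\mathcal X_c\}$. Put
$$\bar\mu_c=\max_{x\in\mathcal X_c}\mu(x^\top\bar\theta),\qquad \mathrm{gap}(c,x)=\bar\mu_c-\mu(x^\top\bar\theta).$$
For $\delta>0$, define the *rivals* of $\bar\theta$ and a payoff function:
$$
\Theta_\delta=\{\theta\in\Theta:\ \mu(x^\top\theta)\ge\bar\mu_c+\delta\text{ for some }(c,x)\in\mathcal A\},
$$
$$
A_\delta(c,x;\theta)=\frac{\delta}{\delta+\mathrm{gap}(c,x)}\,\mathrm{kl}(x^\top\bar\theta,x^\top\theta).
$$
For a distribution $\nu$ on $\mathcal A$, let $A_\delta(\nu;\theta)$ be the average payoff. Set
$$\beta=D\log(3ST)+2\log T+1,\qquad \Lambda=\lceil 2\cdot10^4\,SM\beta\rceil .$$

**Algorithm 1: `Slate-GLM-Refute`**

1. Initialize the ellipsoid $\mathcal E=\Theta$.
2. Let $\bar\theta$ be the center of $\mathcal E$. If $\bar\theta\notin\Theta$, cut $\mathcal E$ with the halfspace $\bar\theta^\top(\theta-\bar\theta)\le0$ and repeat this step. Otherwise begin a *phase*.
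3. For *stages* $m=1,2,4,\dots$, obtain $(\delta_m,\nu_m)$ from Algorithm 2 and run Steps 4–5 for $\Lambda m$ rounds.
4. Observe $c_t$ and draw $(c,x)\sim\nu_m$. If $c=c_t$, play $x$ with probability $\delta_m/(\delta_m+\mathrm{gap}(c,x))$. In all other cases play a slate maximizing $x^\top\bar\theta$.
5. Let $L$ be the negative log-likelihood of the rounds in this phase, and let $\hat\theta$ minimize $L$ over $\Theta$ to within $1$. If $L(\bar\theta)>L(\hat\theta)+2\beta+2$, cut $\mathcal E$ with $\nabla L(\bar\theta)^\top(\theta-\bar\theta)\le0$ and go to Step 2.

Cuts are central-cut ellipsoid updates (Fact D.1). If more than $2D(D+1)\log(2ST)$ cuts occur, the algorithm plays arbitrarily from then on.

**Algorithm 2: `Design`$(\bar\theta,m)$**

1. Put $\varepsilon=1/(1000m)$ and $J_0=\lceil2S^2\log(2|\mathcal A|)/\varepsilon^2\rceil$.
2. For $\delta=1/T,2/T,4/T,\dots$: if $\Theta_\delta$ is empty, return $\delta$ and any $\nu$. Otherwise run Steps 3–5 for $j=1,\dots,J_0$.
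3. Let $\nu^j\propto\exp\big(\varepsilon S^{-2}\sum_{i<j}A_\delta(\cdot\,;\theta^i)\big)$. Let $\hat\nu^j$ be the empirical distribution of polynomially many samples from $\nu^j$, as specified in Lemma B.2.
4. Find $\theta^j\in\Theta_\delta$ minimizing $A_\delta(\hat\nu^j;\cdot)$ to within $\varepsilon$.
5. If $A_\delta(\hat\nu^j;\theta^j)\ge5\varepsilon$, return $(\delta,\hat\nu^j)$.

The set $\Theta_\delta$ is a union of $|\mathcal A|\le MK^N$ convex sets, and $A_\delta(\nu;\cdot)$ is convex. So Step 4 of Algorithm 2 amounts to one convex program per slate. The proof of the following theorem is in Appendix B.

**Theorem 3.1 (Regret of `Slate-GLM-Refute`).** *For every instance and every $\theta^\star\in\Theta$,*
$$\mathrm{Regret}(T)=O\big(SM^2D^3\log^3(3ST)\big)\cdot\big(R_T^\star+\sqrt T\big).$$
*The algorithm runs in time $K^N\mathrm{poly}(\ell,T)$. With an NP oracle it runs in time $\mathrm{poly}(\ell,T)$.*

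**Remark.** The algorithm does not know $R_T^\star$, and we have not optimized the polynomial factor. Its regret can be exponential in $S$ only when $R_T^\star+\sqrt T$ is.

## 4 Hardness of Exploration

Let $\phi$ be a $k$-CNF formula with $q$ distinct clauses on variables $x\in\{\pm1\}^N$, where $k$ is a constant. By adding tautological clauses, we assume that every variable occurs. Let $I\subseteq[N]$ be a set of *public* variables. Call $(\phi,I)$ *unambiguous* if no two satisfying assignments agree on $I$. For $I=\emptyset$, this says that $\phi$ has at most one satisfying assignment.

We build an instance $\mathcal I(\phi,I)$ with one main context, whose slates are the assignments, and many *probe* contexts that offer a single slate. The probes fill out the skeleton of a polytope containing every unsatisfying assignment. If the rewards vary appreciably on the polytope, the probes reveal the parameter. If they are uniformly tiny on it, only a satisfying assignment can be worth playing.

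**Coordinates.** Index by $j\in[J]$ the pairs $(C,a)$ in which $C$ is a clause and $a$ is an assignment to its variables that satisfies it. Define the affine function
$$g_j(x)=1-\#\{i\in C:x_i\ne a_i\}=b_j+\sum_i\alpha_{ji}x_i .$$
Then $\sum_j\max\{g_j(x),0\}$ is the number of clauses satisfied by $x$.

Take $d=1+\lceil(J+1)/N\rceil$. Let $e_i$ be the first standard basis vector of slot $i$. Let $e_0,f_1,\dots,f_J$ be distinct standard basis vectors of $\mathbb R^D$ other than these.

**The main context.** Slot $i$ offers the items $\pm e_i$, and the slot containing $e_0$ adds $e_0$ to both of its items. The slates are
$$\psi(x)=e_0+\sum_ix_ie_i,\qquad x\in\{\pm1\}^N.$$

**The polytope.** Put $u_0=e_0-\sum_jb_jf_j$ and $u_i=e_i-\sum_j\alpha_{ji}f_j$, so that
$$\psi(x)=u_0+\sum_ix_iu_i+\sum_jg_j(x)f_j. \tag{1}$$
With $r=q-\frac12$ and $B=2(kJ+N)$, define
$$V=\{u_0+rf_j,\ \ u_0-rBf_j:\ j\in[J]\}\ \cup\ \{u_0\pm rBu_i:\ i\in[N]\}.$$

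**The probes.** Let $S_0=16kqN$ and $\xi=1/S_0$. The *anchors* are of two kinds:

- equally spaced points, at most $\xi$ apart, on each segment $[u_0,v]$ with $v\in V$, endpoints included;
- the points $e_i$ with $i\in I$.

Let $Z$ be the list of all points $p\pm\xi e$, where $p$ is an anchor and $e$ is a standard basis vector of $\mathbb R^D$. Each $z\in Z$ gives a context whose only slate is $z$. The main context is listed $|Z|$ times, so it has probability $1/2$.

Parameters range over the ball of radius $S_0$. To meet the normalization of Section 2, divide all features by a polynomially large integer and multiply the radius by the same integer. This changes no logit, so we keep the unscaled coordinates. The instance has $K=2$ and $\ell=\mathrm{poly}(N)$, and it is computable in polynomial time.

**The hard parameters.** For a satisfying assignment $w$, define $\theta_w$ by
$$
u_0^\top\theta_w=-8N\big(q-\tfrac14\big),\qquad u_i^\top\theta_w=0\ \ (i\in[N]),\qquad f_j^\top\theta_w=8N\cdot\mathbb 1\{g_j(w)=1\},
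\tag{2}
$$
with zeros in the unused coordinates. Lemma C.1 shows that $\theta_w\in\Theta$, and that $w$ is the only assignment with non-negligible reward under $\theta_w$.

**Exhaustive optimism.** Let $L_t$ be the negative log-likelihood of the rounds before $t$, and put
$$\mathcal C_t=\{\theta\in\Theta:L_t(\theta)\le\min\nolimits_\Theta L_t+2\beta\}.$$
The optimistic learner plays a slate maximizing $\max_{\theta\in\mathcal C_t}x^\top\theta$. This takes one convex program per slate. The next two theorems are proved in Appendix C.

**Theorem 4.1 (The instances are statistically easy).** *If $(\phi,I)$ is unambiguous, then on $\mathcal I(\phi,I)$ the optimistic learner has regret at most $\mathrm{poly}(N)\sqrt{T\log T}$ for every $\theta^\star\in\Theta$. At each $\theta_w$, its regret is at most $\mathrm{poly}(N)\log T$.*

Say that a learner *fails* on $\mathcal I(\phi,I)$ if its regret is at least $T/5$ at some $\theta_w$. Below, the horizon is any polynomial-time computable function of the instance with $T\ge N$.

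**Theorem 4.2 (The instances are computationally hard).**

1. *Unless $\mathrm{NP}=\mathrm{RP}$, every polynomial-time learner with a polynomial horizon fails on $\mathcal I(\phi,\emptyset)$ for infinitely many uniquely satisfiable 3-CNF formulas $\phi$.*
2. *Under Assumption 2.1, for every $\epsilon>0$ there is a $k$ with the following property. Every learner whose running time over its horizon is at most $2^{(1-\epsilon)N}$ fails on $\mathcal I(\phi,\emptyset)$ for infinitely many uniquely satisfiable $k$-CNF formulas $\phi$.*
3. *There is a fixed, polynomial-time computable sequence of unambiguous pairs $(\phi_b,I_b)$ with the following property. Unless integer factoring has polynomial-size circuits, every family of learners given by polynomial-size randomized circuits, with a polynomial horizon, fails on infinitely many of the instances $\mathcal I(\phi_b,I_b)$.*
4. *For every $\epsilon\in(0,1/2)$, given an instance and $T$ in unary, it is NP-hard to distinguish $R_T^\star\le T^{1/2+\epsilon}$ from $R_T^\star\ge T/5$.*

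**Corollary 4.3.** *A competitive polynomial-time learner exists if and only if $\mathrm{NP}=\mathrm{RP}$. A competitive learner with running time $K^N\mathrm{poly}(\ell,T)$ exists. Under Assumption 2.1, none has running time $K^{(1-\epsilon)N}\mathrm{poly}(\ell,T)$ for any $\epsilon>0$.*

*Proof.* Existence follows from Theorem 3.1, since $\mathrm{NP}=\mathrm{RP}$ lets us simulate the oracle with exponentially small error. Conversely, by Theorem 4.1, a competitive learner has regret below $T/5$ on all large unambiguous instances when $T=\ell^{C'}$ for a large constant $C'$. Apply part 1 of Theorem 4.2, or part 2 with $\epsilon/2$. ∎

**Remark (per-round time).** Under Assumption 2.1, a learner that spends $\mathrm{poly}(N,\log T)$ time per round has linear regret for horizons as long as $2^{(1-2\epsilon)N}$. This is nearly the number of slates. At the same parameters, exhaustive optimism has regret $\mathrm{poly}(N)$.

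**Remark (diversity).** The $2D$ probes around an anchor have average second moment at least $\xi^2I/D$. Hence *every* policy has $\mathbb E[x_tx_t^\top\mid\text{past}]\succeq I/\mathrm{poly}(N)$, and covariate diversity does not remove the hardness. There is no conflict with Goyal and Sinha (2025), because $\kappa$ is exponentially large here.

**Remark (variants).** Splitting each slot into $d$ scalar slots shows that parts 1, 3 and 4 hold with $d=1$. Parts 1 and 2 also hold without contexts if the parameter set is
$$\{\theta\in\Theta:v^\top\theta\le-2N\text{ for all }v\in V\}.$$
By Lemma C.1, always playing the unique $w$ then has regret at most $Te^{-2N}$, and the same reduction applies.

## 5 Conclusions

In logistic contextual slate bandits, easy planning and convex estimation do not make learning easy. Enumerating the slates suffices to come within a polynomial factor of each instance's minimax regret, up to an additive $\sqrt T$ term. Under SETH, the exponent of that enumeration cannot be improved. An efficient algorithm must therefore accept a superpolynomial overhead on some learnable instances, or restrict the instances it handles.

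Our hard instances use a context shared by all slots and a superpolynomial $\kappa$. The latter is necessary, as noted in Section 1.2. We do not settle the case in which the slots receive independent item sets and the parameter set is a ball.

## Appendix A: General Results and Notations

Define the squared Hellinger distance
$$H^2(a,b)=1-\sqrt{\mu(a)\mu(b)}-\sqrt{(1-\mu(a))(1-\mu(b))}.$$

**Claim A.1.** *For $a,b\in[-S,S]$:*

1. *$\dot\mu(a)\le e^{|a-b|}\dot\mu(b)$.*
2. *$|\mu(a)-\mu(b)|\le\sqrt2H(a,b)$, and $H^2$ is $\frac14$-Lipschitz in each argument.*
3. *$\mathrm{kl}(a,\cdot)$ is convex and $1$-Lipschitz, and $\mathrm{kl}(a,b)\le\min\{2S,\ 12S\,H^2(a,b)\}$.*

*Proof.* Part 1 follows from $|\ddot\mu|\le\dot\mu$.

For part 2, let $\varphi=\arcsin\sqrt\mu$, so that $\varphi'=\frac12\sqrt{\dot\mu}\le\frac14$. Then $H^2(a,b)=1-\cos(\varphi(a)-\varphi(b))$ and $|\mu(a)-\mu(b)|\le|\sin(\varphi(a)-\varphi(b))|$. Both assertions follow.

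For part 3, we have $\partial_b\mathrm{kl}(a,b)=\mu(b)-\mu(a)$, which gives everything except the Hellinger bound. For $p>p'>0$ and $s=\sqrt{p/p'}$,
$$(p-p')\log\frac p{p'}=(\sqrt p-\sqrt{p'})^2\Big(2\log s+\frac{4\log s}{s-1}\Big)\le(\sqrt p-\sqrt{p'})^2\Big(\log\frac p{p'}+4\Big).$$
Both outcomes have likelihood ratio at most $e^{2S}$. Summing over them gives $\mathrm{kl}(a,b)+\mathrm{kl}(b,a)\le(4S+8)H^2(a,b)$. ∎

Let $\mathcal F_t$ contain everything determined before $c_t$ is drawn. Put
$$h_t(\theta)=\mathbb E\big[H^2(x_t^\top\theta,x_t^\top\theta^\star)\mid\mathcal F_t\big].$$
Let $L_{[s,t]}$ be the negative log-likelihood of rounds $s,\dots,t$. The next lemma is a standard likelihood inequality (see Zhang, 2006).

**Lemma A.2.** *For any learner, with probability at least $1-1/T$, for all $s\le t\le T$ and all $\theta\in\Theta$,*
$$\sum_{i=s}^th_i(\theta)\le\tfrac12\big(L_{[s,t]}(\theta)-L_{[s,t]}(\theta^\star)\big)+\beta.$$
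*In particular, $L_{[s,t]}(\theta^\star)\le\min_\Theta L_{[s,t]}+2\beta$.*

*Proof.* Fix $s$ and $\theta$. The square root of the likelihood ratio in round $i$ has conditional mean $1-h_i(\theta)\le e^{-h_i(\theta)}$. Hence
$$\exp\Big(\sum_{i=s}^t h_i(\theta)-\tfrac12\big(L_{[s,t]}(\theta)-L_{[s,t]}(\theta^\star)\big)\Big)$$
is a nonnegative supermartingale in $t$ with initial value $1$. Apply Ville's inequality, with a union bound over $s$ and over a $1/T$-net of $\Theta$ of size at most $(3ST)^D$. Moving $\theta$ to the net changes the exponent by at most $\frac14+\frac12$. ∎

## Appendix B: Regret Analysis for `Slate-GLM-Refute`

*Proof of Theorem 3.1.* We work on the event of Lemma A.2, together with the event that every call to Algorithm 2 satisfies the bound on $\delta$ in Lemma B.2. There are at most $T$ calls, so the complement has probability at most $2/T$. It contributes at most $2$ to the regret.

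**Bounding the number of phases.** Let $\mathcal K=\{\theta\in\Theta:\|\theta-\theta^\star\|\le1/T\}$. This set contains a ball of radius $1/(2T)$. Cuts in Step 2 retain all of $\Theta$. When Step 5 cuts,
$$L(\bar\theta)>L(\hat\theta)+2\beta+2\ge L(\theta^\star)+2.$$
Since $L$ is $T$-Lipschitz, every $\theta\in\mathcal K$ has $L(\theta)<L(\bar\theta)$. By convexity, the cut retains $\mathcal K$. Fact D.1 now limits the number of cuts to $2D(D+1)\log(2ST)$.

**Bounding the information in a phase.** After each round that does not trigger a cut, $L(\bar\theta)\le L(\theta^\star)+2\beta+3$. Apply Lemma A.2, and add $1$ for the last round of the phase:
$$\sum_{t\in\text{phase}}h_t(\bar\theta)\le2\beta+\tfrac52\le5\beta. \tag{3}$$

In stage $m$, a pair $(c,x)$ is played with probability at least
$$\frac{\nu_m(c,x)}M\cdot\frac{\delta_m}{\delta_m+\mathrm{gap}(c,x)}.$$
By Claim A.1, $h_t(\bar\theta)\ge A_{\delta_m}(\nu_m;\theta^\star)/(12SM)$. If the stage is completed, (3) gives
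$$A_{\delta_m}(\nu_m;\theta^\star)\le\frac{60SM\beta}{\Lambda m}<\frac1{250m}.$$
By Lemma B.2, $\theta^\star$ is then not a rival. That is,
$$\max_{x\in\mathcal X_c}\mu(x^\top\theta^\star)\le\bar\mu_c+\delta_m\quad\text{for every }c. \tag{4}$$

**Bounding the regret in a phase.** Stage $1$ costs at most $\Lambda$. In a stage $m\ge2$, split the regret of round $t$ as
$$\Big(\max_x\mu(x^\top\theta^\star)-\bar\mu_{c_t}\Big)+\mathrm{gap}(c_t,x_t)+\Big(\mu(x_t^\top\bar\theta)-\mu(x_t^\top\theta^\star)\Big).$$
The first term is at most $\delta_{m/2}$, by (4) for the previous stage. The second has conditional mean at most $\delta_m$, by the sampling rule. The third has conditional mean at most $\sqrt{2h_t(\bar\theta)}$, by Claim A.1.

Every stage that starts has $m\le T$, so Lemma B.2 gives $m\delta_m\le46M(R_T^\star+\sqrt T)$. There are $O(\log T)$ stages. By (3) and Cauchy–Schwarz, the conditional regrets in a phase sum to
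$$O(\Lambda M\log T)\,(R_T^\star+\sqrt T)+\sqrt{10\beta T}.$$
Multiplying by the number of phases proves the regret bound. Outside Algorithm 2, all steps take polynomial time, so Lemma B.2 also gives the running times. ∎

### B.1 Supporting Lemmas for Theorem 3.1

**Lemma B.1.** *Let $\bar\theta\in\Theta$ and $\delta\ge23M(R_m^\star+\sqrt m)/m$. There is a distribution $\nu$ on $\mathcal A$ with $A_\delta(\nu;\theta)\ge1/(100m)$ for all $\theta\in\Theta_\delta$.*

*Proof.* If $\delta>1$ there are no rivals. So assume $\delta\le1$, which implies $m\ge8M$. Take a learner for horizon $m$ whose worst-case regret is at most $R=R_m^\star+1$. Let $P_\theta$ be the law of its transcript under $\theta$. Let $p$ be the law of $(c_t,x_t)$ under $P_{\bar\theta}$, for a uniformly random $t\in[m]$. Then $\mathbb E_p\,\mathrm{gap}\le R/m\le\delta$.

We claim that every rival $\theta$ satisfies
$$\mathbb E_p\,\mathrm{kl}(x^\top\bar\theta,x^\top\theta)>\frac1{50m}. \tag{5}$$
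Suppose not, and let $c$ be a context witnessing that $\theta$ is a rival. By the chain rule and Pinsker's inequality, $P_{\bar\theta}$ and $P_\theta$ are within $0.1$ in total variation. Consider three events under $P_{\bar\theta}$.

- The regret of the played slates, evaluated at $\theta$, is at most $10R$. By Markov's inequality this has $P_\theta$-probability at least $0.9$, hence $P_{\bar\theta}$-probability at least $0.8$.
- The sum $\sum_t|\mu(x_t^\top\theta)-\mu(x_t^\top\bar\theta)|$ is at most $\sqrt m$. Its mean is at most $\sqrt m/10$ by Pinsker's and Jensen's inequalities, so this has probability at least $0.9$.
- Context $c$ occurs at least $m/(2M)$ times. By Chebyshev's inequality this has probability at least $1/2$.

Some transcript lies in all three events. Whenever $c_t=c$, the regret at $\theta$ is at least $\delta-|\mu(x_t^\top\theta)-\mu(x_t^\top\bar\theta)|$. Therefore
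$$\frac{m\delta}{2M}\le10R+\sqrt m\le11(R_m^\star+\sqrt m).$$
This contradicts the choice of $\delta$ and proves (5).

Finally, take $\nu\propto(1+\mathrm{gap}/\delta)\,p$. The normalizing constant is at most $2$, so $A_\delta(\nu;\theta)$ is at least half the left side of (5). ∎

**Lemma B.2.** *For $m\le T$, the output $(\delta,\nu)$ of Algorithm 2 always satisfies*
$$A_\delta(\nu;\theta)\ge\frac1{250m}\quad\text{for all }\theta\in\Theta_\delta.$$
*With probability at least $1-T^{-2}$, it also satisfies $\delta\le46M(R_m^\star+\sqrt m)/m$. The running time is $K^N\mathrm{poly}(\ell,T)$, or $\mathrm{poly}(\ell,T)$ with an NP oracle.*

*Proof.* The first assertion follows from Steps 4–5, because $4\varepsilon=1/(250m)$.

For the second, consider the first grid value $\delta$ that meets the hypothesis of Lemma B.1. It is at most twice the threshold in that lemma. We show that the algorithm does not pass it.

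The payoffs lie in $[0,2S]$ and are $1$-Lipschitz in $\theta$. By Hoeffding's inequality and a net of $\Theta$, taking $O\big(S^2\varepsilon^{-2}D\log(STJ_0/\varepsilon)\big)$ samples in Step 3 ensures
$$\sup_{\theta\in\Theta}|A_\delta(\hat\nu^j;\theta)-A_\delta(\nu^j;\theta)|\le\varepsilon\quad\text{for all }j,$$
with probability at least $1-T^{-2}/2$. If Step 5 never returns, then $A_\delta(\nu^j;\theta^j)<6\varepsilon$ for all $j$. By Fact D.2, every pair in $\mathcal A$ then has average payoff below $7\varepsilon$ against $\theta^1,\dots,\theta^{J_0}$. But the distribution in Lemma B.1 has payoff at least $10\varepsilon$ against each of these rivals, a contradiction.

For the running time, note that the loop stops once $\delta\ge1$. Step 3 maintains $|\mathcal A|$ weights. For each $(c,x)$, Step 4 minimizes a convex function with polynomially many terms over the intersection of a ball and a halfspace. This gives the bound $K^N\mathrm{poly}(\ell,T)$.

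With an NP oracle, the emptiness test and Step 4 are done by binary search and self-reduction, with $(c,x)$ as the witness. Step 3 is done by Fact D.3, with total sampling error at most $T^{-2}/2$. ∎

## Appendix C: Analysis of the Hard Instances

Throughout, $\Theta$ is the ball of radius $S_0$ in the unscaled coordinates. Let $x(\theta)\in\{\pm1\}^N$ have $i$-th entry $+1$ exactly when $e_i^\top\theta\ge0$. It is an optimal assignment for $\theta$. Write
$$\Delta(\theta,\theta')=\sum_{z\in Z}|\mu(z^\top\theta)-\mu(z^\top\theta')|.$$

*Proof of Theorem 4.1.* Let $\theta_t\in\mathcal C_t$ be the optimistic parameter for the main context. Break ties so that the assignment chosen there is $x_t=x(\theta_t)$. Both are $\mathcal F_t$-measurable, and we define them whether or not the main context occurs in round $t$.

Work on the event of Lemma A.2, whose complement costs at most $1$. Then $\theta^\star\in\mathcal C_t$ and $\sum_{s<t}h_s(\theta_t)\le2\beta$. Probes incur no regret. By optimism, the regret of $x_t$ in the main context is at most
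$$E_t=\mu(\psi(x_t)^\top\theta_t)-\mu(\psi(x_t)^\top\theta^\star).$$
The context distribution gives
$$h_s(\theta)=\frac12H^2\big(\psi(x_s)^\top\theta,\psi(x_s)^\top\theta^\star\big)+\frac1{2|Z|}\sum_{z\in Z}H^2(z^\top\theta,z^\top\theta^\star). \tag{6}$$
The second term of (6), Claim A.1 and Cauchy–Schwarz yield
$$\Delta(\theta_t,\theta^\star)\le|Z|\sqrt{8\beta/(t-1)}\qquad(t\ge2).$$

Since $(\phi,I)$ is unambiguous, at most one satisfying assignment $w^\star$ agrees with $x(\theta^\star)$ on $I$. There are two cases.

- **$x_t\ne w^\star$, or $w^\star$ does not exist.** Then $x_t$ either violates $\phi$ or disagrees with $x(\theta^\star)$ on $I$. By Lemma C.2,
$$E_t\le8S_0^2|Z|\sqrt{8\beta/(t-1)}. \tag{7}$$
- **$x_t=w^\star$ for the $j$-th time, with $j\ge2$.** The first term of (6) and Claim A.1 give $E_t\le\sqrt{8\beta/(j-1)}$.

The two remaining rounds, $t=1$ and $j=1$, cost at most $1$ each. Summing gives regret $O(S_0^2|Z|\sqrt{\beta T})$.

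If $\theta^\star=\theta_w$, then $w^\star=w$, and by Lemma C.1 every other assignment has regret at least $1/2$. By (7), such an assignment can be chosen only while $t=O(S_0^4|Z|^2\beta)$. ∎

For $y\in\{\pm1\}^I$, define the *blind run* of a learner as follows. Contexts are drawn as usual. The reward is $1$ if the context is a probe around an anchor $e_i$ with $i\in I$ and $y_i=+1$. The reward is $0$ in every other round. This run can be simulated from $\phi$, $I$ and $y$ alone.

*Proof of Theorem 4.2.* In parts 1–3, suppose that the learner fails only finitely often. In each part $N\le T\le2^N$ for large $N$, so Lemma C.3 applies.

**Parts 1 and 2.** Given $\phi$ with at most one satisfying assignment, simulate the blind run on $\mathcal I(\phi,\emptyset)$. Test every assignment that the learner plays. By Lemma C.3, this finds the satisfying assignment with probability at least $1/2$ if there is one. The overhead is a factor $\mathrm{poly}(N)$. Fact D.4 gives both conclusions.

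**Part 3.** Take a polynomial-size circuit whose inputs are a $b$-bit integer and a fixed-length encoding of a list. It accepts exactly when the list is the sorted prime factorization of the integer, canonically encoded. Such circuits are polynomial-time constructible because primality is in P (Agrawal et al., 2004).

Let $\phi_b$ be the usual 3-CNF encoding of the circuit, with one variable per input and per gate. Let $I_b$ consist of the bits of the integer. Unique factorization makes $(\phi_b,I_b)$ unambiguous.

To factor an integer $y\ge2$, simulate the blind run for $y$ and test every assignment played. By Lemma C.3 this succeeds with probability at least $1/2$. Repeating $O(b)$ times and fixing the random bits gives a polynomial-size circuit that factors all $b$-bit integers.

**Part 4.** Given a 3-CNF formula on $n$ variables, add $n$ free variables with tautological clauses, and call the result $\phi$. Take $I=\emptyset$ and $T=\ell^C$ for a large constant $C$.

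If $\phi$ is unsatisfiable, it is unambiguous, and Theorem 4.1 gives $R_T^\star\le T^{1/2+\epsilon}$ for large $n$.

Otherwise $\phi$ has at least $2^n$ satisfying assignments. The blind run of any learner plays at most $T$ of them. So some satisfying $w$ is played with probability at most $T/2^n<1/2$. By Lemma C.3, the regret at $\theta_w$ is at least $T/5$. ∎

### C.1 Supporting Lemmas for Theorems 4.1 and 4.2

**Lemma C.1.** *If $x$ violates $\phi$, then $\psi(x)\in\mathrm{conv}(V)$. If $w$ satisfies $\phi$, then $\|\theta_w\|\le S_0$ and:*

1. *$v^\top\theta_w\le-2N$ for all $v\in\mathrm{conv}(V)$;*
2. *$\psi(w)^\top\theta_w=2N$, and $\psi(x)^\top\theta_w\le-6N$ for all $x\ne w$;*
3. *$w_i\,e_i^\top\theta_w\ge4N$ for all $i\in[N]$.*

*Proof.* Let $x$ violate $\phi$. Following (1), assign the weights

- $\max\{g_j(x),0\}/r$ to $u_0+rf_j$;
- $\max\{-g_j(x),0\}/(rB)$ to $u_0-rBf_j$;
- $1/(rB)$ to $u_0+x_irBu_i$.

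The weights sum to at most
$$\frac1r\Big(q-1+\frac{kJ+N}B\Big)=1.$$
Put the remaining weight on $u_0$, which is the midpoint of $u_0\pm rBu_1$. By (1), the resulting convex combination is $\psi(x)$.

Now let $w$ satisfy $\phi$. Exactly one index $j$ per clause has $g_j(w)=1$. By (2), every $v\in V$ has
$$v^\top\theta_w\le8N\big(-q+\tfrac14+r\big)=-2N,$$
which is part 1. By (1) and (2),
$$\psi(x)^\top\theta_w=8N\Big(\tfrac14-\sum_C\#\{i\in C:x_i\ne w_i\}\Big).$$
Every variable occurs in some clause, so this gives part 2. It also shows that $e_i^\top\theta_w=4Nw_i\deg(i)$, where $\deg(i)$ is the number of clauses containing variable $i$. This is part 3.

Finally, $e_0^\top\theta_w=8N\big(\frac14-\frac12\sum_i\deg(i)\big)$. Hence $\|\theta_w\|_1\le8N(kq+q)\le S_0$. ∎

The next lemma transfers accuracy from the probes to the slates with no dependence on $\kappa$.

**Lemma C.2.** *Let $\theta,\theta'\in\Theta$ and $x\in\{\pm1\}^N$. Suppose that $x$ violates $\phi$, or that $x(\theta)$ and $x(\theta')$ disagree on $I$. Then*
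$$|\mu(\psi(x)^\top\theta)-\mu(\psi(x)^\top\theta')|\le8S_0^2\,\Delta(\theta,\theta').$$

*Proof.* Put $\eta=\theta'-\theta$ and $\theta_s=\theta+s\eta\in\Theta$ for $s\in[0,1]$. For every vector $z$,
$$|\mu(z^\top\theta')-\mu(z^\top\theta)|=\int_0^1\dot\mu(z^\top\theta_s)\,|z^\top\eta|\,ds. \tag{8}$$
For any anchor $p$ and basis vector $e$, we have $|(p+\xi e)^\top\eta|+|(p-\xi e)^\top\eta|\ge2\xi|e^\top\eta|$. The $2D$ probes around $p$ have logits within $1$ of $p^\top\theta_s$. By Claim A.1, for every anchor $p$ and every $s$,
$$\sum_{z\in Z}\dot\mu(z^\top\theta_s)\,|z^\top\eta|\ \ge\ 2e^{-1}\xi\,\dot\mu(p^\top\theta_s)\,\|\eta\|_1. \tag{9}$$
Also $|\psi(x)^\top\eta|\le\|\eta\|_1$.

Suppose first that $x$ violates $\phi$, and fix $s$. By Lemma C.1, $\psi(x)^\top\theta_s$ lies between the minimum and the maximum of $v^\top\theta_s$ over $v\in V$. The union of the segments $[u_0,v]$ is connected and contains $V$. So one of its points has the same logit as $\psi(x)$ under $\theta_s$, and some anchor $p$ has logit within $1$ of it. Then (9) gives
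$$\sum_{z\in Z}\dot\mu(z^\top\theta_s)\,|z^\top\eta|\ \ge\ 2e^{-2}\xi\,\dot\mu(\psi(x)^\top\theta_s)\,|\psi(x)^\top\eta|.$$
Integrating over $s$ and using (8) proves the claim, with constant $e^2S_0/2$.

Suppose next that $x(\theta)$ and $x(\theta')$ disagree at $i\in I$. Then $e_i^\top\theta_s=0$ for some $s\in[0,1]$. Since $\|\eta\|\le2S_0$, we have $|e_i^\top\theta_s|\le1$ on a subinterval of $[0,1]$ of length at least $1/(2S_0)$. On that subinterval, $\dot\mu(e_i^\top\theta_s)\ge e^{-1}/4$. Integrating (9) with $p=e_i$ gives
$$\Delta(\theta,\theta')\ge\frac{\|\eta\|_1}{4e^2S_0^2}.$$
The left side of the claimed inequality is at most $\|\eta\|_1/4$, so the claim holds with constant $e^2S_0^2$. ∎

**Lemma C.3.** *Let $N$ be sufficiently large and $N\le T\le2^N$, and let $w$ satisfy $\phi$. If a learner has regret below $T/5$ at $\theta_w$, then its blind run for $y=w_I$ plays $w$ with probability at least $1/2$.*

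*Proof.* Couple the blind run with the true run under $\theta_w$, using the same contexts and the same random bits for the learner. The logit of a probe is within $1$ of that of its anchor. By Lemma C.1, until $w$ is played, each true reward differs from the blind reward with probability at most $e^{1-2N}$. So the two runs agree up to the first play of $w$, except with probability $Te^{1-2N}=o(1)$.

Suppose that the blind run avoids $w$ with probability more than $1/2$. The main context occurs at least $0.49T$ times with probability $1-o(1)$. Hence, with probability at least $1/2-o(1)$, the true run has at least $0.49T$ main rounds and never plays $w$. Each of those rounds has regret at least $1-2e^{-2N}$. The expected regret is then at least $(0.245-o(1))T$, a contradiction. ∎

## Appendix D: Other Useful Results

**Fact D.1** (Grötschel et al., 1988). Given an ellipsoid in $\mathbb R^D$ and a halfspace whose boundary passes through its center, one can compute in polynomial time an ellipsoid that contains their intersection. Its volume is at most $e^{-1/(2(D+1))}$ times the original volume.

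**Fact D.2** (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Consider $n$ actions and $J_0$ rounds with payoffs in $[0,G]$. Exponential weights with step size $\gamma$ has total expected payoff within $\log(n)/\gamma+\gamma J_0G^2/8$ of that of the best action.

**Fact D.3** (Jerrum et al., 1986). Suppose nonnegative integer weights on $\{0,1\}^n$ are computable in polynomial time and are not all zero. With an NP oracle, one can sample proportionally to the weights, within total variation $\gamma$, in randomized time $\mathrm{poly}(n,1/\gamma)$.

**Fact D.4** (Valiant and Vazirani, 1986; Calabro et al., 2008). Let Unique $k$-SAT be $k$-SAT under the promise of at most one satisfying assignment. If Unique 3-SAT has a randomized polynomial-time algorithm, then $\mathrm{NP}=\mathrm{RP}$. Under Assumption 2.1, for every $\epsilon>0$ there is a $k$ such that Unique $k$-SAT has no randomized algorithm running in time $2^{(1-\epsilon)N}\mathrm{poly}(N)$.
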